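\documentclass[11pt]{article}
\usepackage{latexsym,theorem,amsmath,amsfonts,natbib,hyperref}

\theorembodyfont{\rmfamily}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\la}{\lambda}
\newcommand{\pf}{\noindent\textit{Proof.} }
\newcommand{\epf}{\hfill $\Box$\bigskip}

\title{The Booby Trap Game with Many Traps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In the booby trap game of Lidbetter and Lin, a defender hides $k$ traps on a network and an attacker claims a connected subset, whose length he wins if it contains no trap.
We study the game for arbitrary $k$, using algorithms that are polynomial in $k$ and the size of the network.
On every planar network we find strategies for the two players whose guarantees differ by a factor of at most $5$.
We also obtain a constant factor on networks that contain no subdivision of a fixed complete graph.
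On an arbitrary network we obtain the factor $77/\varepsilon$ for all but an $\varepsilon$ fraction of the values of $k$ in any range $1,\ldots,K$.
In these results the attacker randomizes over disjoint sets.
The exceptional values of $k$ behave differently: in the worst case, the best strategy of this kind loses a factor $\Theta(k/\log k)$.
A strategy based on sampling gives the factor $O(\sqrt{k\log k})$ for every network and every $k\ge2$.
Finally, under the Almost-Exponential Time Hypothesis, no polynomial-time algorithm finds explicit strategies with certified guarantees within a constant factor of each other for all networks and all $k$.
\end{abstract}

\section{Introduction}

We consider a zero-sum game in which a defender conceals $k$ booby traps on a network and an attacker chooses a connected part of the network.
The attacker wins the length of that part, unless it contains a trap, in which case he wins nothing.
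For example, the network could be a system of roads or corridors watched by a few hidden cameras, and the attacker an intruder whose gain grows with the ground he covers.

\cite{LL24} introduced this game.
They solved it for every $k$ on a line and on a circle, and then restricted attention to one trap.
For a tree they proposed that the attacker randomize over the parts of a connected partition, and conjectured that such a strategy is optimal.
They also asked for algorithms that approximate optimal strategies in general.
\cite{Rostami} proved the conjecture, and showed that against one trap a partition secures at least $93\%$ of the value on every network.
He also showed that computing the value is NP-hard even for one trap on a planar network, and that against two traps partitions can be suboptimal on a tree.
We know of no earlier constant-factor guarantee for arbitrary $k$ on planar networks, or on general ones.

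This paper addresses the game with arbitrary $k$.
The outcome is that partitions remain within a constant factor of optimal unless the network is dense and the number of traps is exceptional.
On a planar network, we compute a partition strategy and a defense whose guarantees are within a factor of $5$, whatever the value of $k$.
A constant factor holds on any class of networks that excludes subdivisions of some complete graph.
On an arbitrary network, the factor is at most $77/\varepsilon$ for all but an $\varepsilon$ fraction of the values $k\le K$.

The exceptions cannot be removed.
They arise when the defender is just short of the number of traps needed to seal off the main junctions of the network.
The worst-case loss of the best partition strategy is then of order exactly $k/\log k$.
A different attack, which takes a random sample of the territory around a junction, brings the factor down to $O(\sqrt{k\log k})$.
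We also show that the general game encodes the problem of finding a densest subgraph of given size.
Hence, under the hypothesis stated in Section~\ref{sec:hard}, no efficient algorithm certifies a constant factor for all networks and all $k$.

The game belongs to the theory of search games, for which see \cite{AlpernGal}.
\cite{LL20} studied a version played on boxes, and \cite{Akrida} studied a game in which it is the defender who chooses a connected set.
Our main tool comes from graph partitioning: it is the balanced crown decomposition of \cite{Casel}.

Section~\ref{sec:general} decomposes a general network and treats most values of $k$.
Section~\ref{sec:planar} treats all values of $k$ on planar and other sparse networks.
Section~\ref{sec:exceptional} deals with the exceptional values, and Section~\ref{sec:conclusions} lists some open questions.

\section{Booby Trap Game on a General Network}
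\label{sec:general}

A network $Q$ is a finite connected graph whose arcs are regarded as intervals of positive length.
We write $\la$ for length and assume $\la(Q)=1$.
The defender selects $k\ge1$ points of $Q$, and the attacker selects a connected set $S\subseteq Q$.
The payoff to the attacker is $\la(S)$ if $S$ contains none of the points, and $0$ otherwise.
We let the defender use fewer than $k$ points, which cannot help her.
The game has a value, as shown in the journal version of \cite{LL24}, and we denote it by $V_k$.

An attacker's strategy \emph{guarantees} $g$ if its expected payoff is at least $g$ against every reply.
A defender's strategy guarantees $g$ if the expected payoff is at most $g$ against every reply.
A \emph{$\rho$-solution} consists of a number $g>0$, an attacker's strategy that guarantees $g$, and a defender's strategy that guarantees $\rho g$.
It certifies that $g\le V_k\le\rho g$.

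In algorithmic statements the arc lengths are rational, and \emph{polynomial time} means polynomial in the number of traps and the size of the description of $Q$.
The attacker's strategy is output as a list of sets with probabilities, and the defender's as a procedure for drawing the trap locations.
Logarithms are to base $2$, and $x^+=\max\{x,0\}$.

\subsection{Hubs of a Network}

With one trap on a tree, the strategies of \cite{LL24} are built around a centroid.
Its role will be played by a finite set $H\subset Q$ of \emph{hubs}.
Some components of $Q\setminus H$ are designated as \emph{pockets}, and the union $C$ of the other components is the \emph{core}.
A pocket is \emph{adjacent} to the hubs in its closure.
Note that a connected set meeting a pocket either lies inside that pocket or contains an adjacent hub.
For $A\subseteq H$, let $N(A)$ be the union of the pockets adjacent to a hub in $A$, and let $f(h)=\la(N(\{h\}))$.

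We find hubs using the following result of \citet[Definition 6 and Theorem 7]{Casel}, with the weights rescaled from integers to rationals.

\begin{lemma}\label{lem:crown}
Let $G$ be a connected graph with positive rational vertex weights of total at least $W>0$.
In polynomial time one can partition its vertices into sets $X,H_0,R_1,\ldots,R_{r_0}$ with the following properties.
Each $R_i$ induces a connected subgraph of weight between $W$ and $3W$, and has no neighbor in $X$.
Each component of $G[X]$ has weight less than $W$ and is assigned to a neighbor in $H_0$.
Each vertex of $H_0$, together with the components assigned to it, has weight at least $W$.
\end{lemma}

\begin{lemma}\label{lem:decomp}
Given a rational $s\in(0,1]$, one can find hubs, pockets and an integer $r\ge0$, in time polynomial in $1/s$ and the size of $Q$, such that
\begin{itemize}
\item[(a)] every pocket has length at most $s$;
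\item[(b)] $\la(N(A))\ge3s|A|$ for every $A\subseteq H$;
\item[(c)] $\la(C)\le3sr$, and $C$ contains $r$ disjoint connected sets, called \emph{cells}, each of length at least $15s/16$.
\end{itemize}
\end{lemma}
\pf
Let $\eta=s^2/100$ and $W=31s/32$.
Partition the interior of each arc into at least two intervals of rational length at most $\eta$.
Let $G$ have as vertices these intervals and the nodes of $Q$, two vertices being adjacent when they are consecutive along an arc.
Each interval is weighted by its length, and the nodes share a total weight $\eta$ equally.
Apply Lemma~\ref{lem:crown}.
Since $|H_0|\le(1+\eta)/W$, the intervals in $H_0$ have total length at most $s/50$.

Let $H_1$ consist of the nodes in $H_0$ and the midpoints of the intervals in $H_0$.
A component of $Q\setminus H_1$ consists of at most one component of $G-H_0$ and some halves of intervals in $H_0$.
For the moment, take $H_1$ as the hubs, and take as pockets the components that meet no $R_i$.
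Each pocket has length at most $W+s/50\le s$.
The core is empty if $r_0=0$, and otherwise has length at most $3Wr_0+s/50\le3sr_0$.
It contains the sets $R_i$, each of length at least $W-\eta\ge15s/16$.
Moreover, each hub owns the adjacent pockets that contain the components assigned to it.
These have total length at least $W-2\eta\ge15s/16$, and no pocket has two owners.

Now choose $A_0\subseteq H_1$ to maximize $3s|A|-\la(N(A))$, which is a minimum cut problem.
Move $A_0$ and $N(A_0)$ into the core, and put $H=H_1\setminus A_0$ and $r=r_0+|A_0|$.
The remaining pockets are not adjacent to $A_0$, so they are components of $Q\setminus H$.
Comparing $A_0$ with the empty set shows that the core has gained length at most $3s|A_0|$.
Each point of $A_0$ forms a new cell with the pockets it owns, so (c) holds.
Comparing $A_0$ with $A_0\cup A$ gives (b).
\epf

We call this a \emph{decomposition at scale $s$}.
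We write $n=|H|$ and call $t=n+r$ its \emph{order}.
If the longest arc has length $\ell$, then
\begin{equation}\label{eq:order}
\frac{\ell}{3s}-1\le t\le\frac{16}{15s}.
\end{equation}
The upper bound follows from (b) and (c).
For the lower bound, the hubs cut the longest arc into at most $n+1$ intervals, each lying in a pocket or in the core, so $\ell\le(n+1)s+3sr$.
Our algorithms start at $s=1$, where $t\le1$, and reduce $s$ geometrically, stopping at the latest when $t$ exceeds twice the number of traps.
By \eqref{eq:order}, this takes polynomial time.

\subsection{Attacker's Partition Strategy}

Suppose the attacker has $t$ disjoint connected sets of positive lengths $a_1,\ldots,a_t$, and picks one with probability proportional to $1/a_i$.
Each trap spoils at most one set, so he guarantees
\begin{equation}\label{eq:partition}
\frac{t-k}{\sum_i1/a_i}.
\end{equation}
We call this a \emph{partition strategy}, whether or not the sets cover $Q$, and write $P_k$ for the supremum of \eqref{eq:partition} over all such families.
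By \citet[Theorem 3]{LL20}, no randomization over finitely many disjoint connected sets guarantees more than $P_k$.
Using only the sets with $a_i>v$, we see that a partition strategy guarantees $v$ whenever
\begin{equation}\label{eq:test}
\sum_i\left(1-\frac{v}{a_i}\right)^+\ge k.
\end{equation}

To obtain disjoint sets, we share out the pockets among the hubs.
The rounding argument below is that of \cite{LST}, and is also used by \cite{Casel}.

\begin{lemma}\label{lem:assign}
Suppose rationals $d_h\ge0$ satisfy $\la(N(A))\ge\sum_{h\in A}(d_h+s)$ for all $A\subseteq H$.
In polynomial time one can give each hub $h$ adjacent pockets of total length at least $d_h$, with no pocket given twice.
\end{lemma}
\pf
By the max-flow min-cut theorem, the lengths of the pockets can be divided fractionally among adjacent hubs so that $h$ receives $d_h+s$.
By shifting flow around cycles, we may assume that the hub--pocket pairs with positive flow form a forest.
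Root each nontrivial tree at a hub and give each of its pockets entirely to its parent.
A hub loses only its share of its own parent, which is at most $s$.
\epf

The next lemma is the lexicographically optimal division of \cite{Megiddo}.

\begin{lemma}\label{lem:loads}
In polynomial time one can find \emph{loads} $L_h\ge3s$ such that $\la(N(A))\ge\sum_{h\in A}L_h$ for all $A\subseteq H$, with equality whenever $A=\{h:L_h\le z\}$ for some $z$.
\end{lemma}
\pf
Find a nonempty set $A_1$ minimizing $\la(N(A))/|A|$, using minimum cuts, and give its hubs this ratio as their load.
Delete $A_1$ and the pockets in $N(A_1)$, and repeat to obtain $A_2,A_3,\ldots$.
The first ratio is at least $3s$.
The ratios never decrease, for otherwise $A_i\cup A_{i+1}$ would have been a better choice than $A_i$.
This proves the statement about equality.
For any $A$, the pockets deleted at step $i$ that are adjacent to $A\cap A_i$ have length at least $\sum_{h\in A\cap A_i}L_h$, by the choice of $A_i$.
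Summing over $i$ proves the inequality.
\epf

Apply Lemma~\ref{lem:assign} with $d_h=L_h-s\ge2L_h/3$.
Each hub forms a connected set with its pockets.
These $n$ sets and the $r$ cells are disjoint, and we call them the \emph{pieces}.
Give each cell the load $3s$.
Then the length $a_i$ and load $L_i$ of each piece satisfy
\begin{equation}\label{eq:pieces}
a_i\ge\frac{5L_i}{16}\ge\frac{15s}{16},\qquad i=1,\ldots,t.
\end{equation}

\subsection{Defender's Threshold Strategy}

Let $z\ge3s$, and suppose that the number $j$ of hubs with load greater than $z$ is at most $k$.
In the \emph{threshold strategy}, the defender traps these $j$ hubs.
She scatters the other $k-j$ traps independently and uniformly over $Y=C\cup N(\{h:L_h\le z\})$, if $Y$ is nonempty.

\begin{lemma}\label{lem:threshold}
The threshold strategy guarantees
\[
\max\Big\{s,\ \frac{1}{k-j+1}\sum_{i:L_i\le z}L_i\Big\}.
\]
\end{lemma}
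\pf
A connected set that avoids the trapped hubs either lies in one pocket, or lies in $Y$ apart from finitely many points.
In the first case it earns at most $s$.
In the second case, if it occupies a fraction $x$ of $Y$, it earns $\la(Y)\,x(1-x)^{k-j}\le\la(Y)/(k-j+1)$.
Finally, $\la(Y)\le\sum_{i:L_i\le z}L_i$ by Lemmas~\ref{lem:decomp}(c) and~\ref{lem:loads}.
\epf

\subsection{Bounds on the Value of the Game}

Both guarantees are now expressed in terms of the loads.
They may be far apart for a particular $k$, but this cannot happen often.

\begin{theorem}\label{thm:most}
Given any network $Q$ and an integer $K\ge1$, one can compute in time polynomial in $K$ and the size of $Q$ a $\rho_k$-solution for each $k=1,\ldots,K$, consisting of a partition strategy and a threshold strategy, with the following property.
For every $\varepsilon\in(0,1]$, fewer than $\varepsilon K$ of these values of $k$ have $\rho_k>77/\varepsilon$.
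\end{theorem}
\pf
Halve the scale, starting from $1$, until the order is at least $2K$, and let $s$ be the preceding scale.
The decomposition at scale $s$ has order $t<2K$, and the loads $L_i$ below refer to it.
For each $k$, each player uses the strategy with the best guarantee in \eqref{eq:partition} or Lemma~\ref{lem:threshold}.
The attacker may use the longest $i$ pieces, for any $i$, at scale $s$ or at scale $s/2$.
The defender may use any threshold at scale $s$.

Define
\[
F(w)=\sum_{i=1}^t\left(1-\frac{w}{L_i}\right)^+,\qquad D(z)=\sum_{i=1}^t\min\left\{1,\frac{L_i}{z}\right\}.
\]
If $F(w)\ge k$, the attacker guarantees $5w/16$, by \eqref{eq:test} and \eqref{eq:pieces}.
If $z\ge3s$ and $D(z)<k+1$, then $j\le k$ and $\sum_{i:L_i\le z}L_i<z(k-j+1)$, so the defender guarantees $z$.

Let $w_m=2^m\cdot3s/2$ for $m\ge0$.
Given $k\le K$, take the least $m$ with $F(w_m)<k$.
The attacker guarantees $5w_m/32$.
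For $m\ge1$ this holds because $F(w_{m-1})\ge k$.
For $m=0$ it follows from \eqref{eq:test} with $v=15s/64$, because at scale $s/2$ there are at least $2K$ pieces of length at least $15s/32$.

Put $\theta=12/\varepsilon$.
If $D(\theta w_m)<k+1$, then $\rho_k\le32\theta/5<77/\varepsilon$.
Thus every exceptional $k$ satisfies $F(w_m)<k\le D(\theta w_m)-1$ for some $m$.
For a given $m$, at most $(D(\theta w_m)-F(w_m))^+$ integers do so.
The number of exceptional $k$ is therefore at most
\[
\sum_{i=1}^t\sum_{m\ge0}\varphi(L_i/w_m)^+,\qquad\text{where }\varphi(y)=\min\{1,y/\theta\}-(1-1/y)^+.
\]

Fix $i$, so that the arguments of $\varphi$ form a geometric sequence with ratio $1/2$.
For $y\le1$ we have $\varphi(y)=y/\theta$, and for $y\ge\theta$ we have $\varphi(y)=1/y$.
Each of these ranges contributes at most $2/\theta$.
On $[1,\theta]$ the function $\varphi$ is convex, equals $1/\theta$ at both ends, and is negative at $2$ and at $\theta/2$.
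Each of $(1,2)$ and $(\theta/2,\theta)$ contains at most one term of the sequence, so this range also contributes at most $2/\theta$.
The total is at most $6t/\theta<\varepsilon K$.
\epf

Taking $K=k$ and $\varepsilon=1/k$ shows that $V_k\le77kP_k$ for every network and every $k$.
We determine the true order of the worst case in Theorem~\ref{thm:price}.

\section{Booby Trap Game on a Planar Network}
\label{sec:planar}

An attacker who uses a hub $h$ can reach pockets of total length $f(h)$, which may be far more than a partition gives to $h$.
In a planar network, few pockets are shared by many hubs, and the two amounts can be made comparable.
This removes the exceptional values of $k$, provided that the defender also randomizes over which hubs to trap.

\subsection{Defender's Hub Strategy}

We use the dependent rounding of \cite{Srinivasan}.
Given items with probabilities $p_i$ whose sum is at most an integer $k$, it selects at most $k$ items in polynomial time, in such a way that, for every set $I$, the probability that no item of $I$ is selected is at most $\prod_{i\in I}(1-p_i)$.
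(A dummy item makes the sum an integer.)

Fix a decomposition at scale $s$ and numbers $q_h\in[0,1/2]$, and let
\[
\mu=\sum_{h\in H}(1-q_h)+\frac{3r}{5},\qquad\text{so that } t/2\le\mu\le t.
\]
If $\mu\le k$, the \emph{hub strategy} applies dependent rounding to the hubs, with probabilities $1-q_h$, and to $r$ further items, with probabilities $3/5$.
Each selected hub is trapped.
Each selected further item places a trap at an independent uniform point of the core.

\begin{lemma}\label{lem:hub}
Suppose that $\mu\le k$, and that $q_hf(h)\le3\gamma s/2$ for all hubs, where $\gamma\ge1$.
Then the hub strategy guarantees $5\gamma s/e$.
\end{lemma}
\pf
Let $S$ be connected, let $A$ be its set of hubs, and let $x=\la(S\cap C)$.
Draw the positions of all $r$ further items in advance, and let $I$ consist of $A$ and the items whose positions lie in $S$.
Averaging over the positions, and using $\la(C)\le3sr$, we find that $S$ avoids the traps with probability at most
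\[
\left(1-\frac{3x}{5\la(C)}\right)^r\prod_{h\in A}q_h\le e^{-x/(5s)}\prod_{h\in A}q_h,
\]
where the first factor is omitted if $r=0$.

If $A$ is empty, then $S$ lies in a pocket or in the core, and earns at most $s$ or $xe^{-x/(5s)}$.
Both are at most $5s/e$.
Otherwise $\la(S)\le x+\sum_{h\in A}f(h)$, and
\[
\Big(\sum_{h\in A}f(h)\Big)\prod_{h\in A}q_h\le|A|\,2^{1-|A|}\,\frac{3\gamma s}{2}\le\frac{3\gamma s}{2}.
\]
So $S$ earns at most
\[
\frac{\gamma}{2}(3s+x)e^{-x/(5s)}\le\frac{\gamma e^{3/5}}{2}\cdot\frac{5s}{e}\le\frac{5\gamma s}{e}.
\]
\epf

\subsection{Bounds for Every Number of Traps}

Let $A\subset Q$ be finite, and let $B_1,B_2,\ldots$ be finitely many disjoint open connected subsets of $Q\setminus A$.
Write $\deg_A(B_i)$ for the number of points of $A$ in the closure of $B_i$.
For integers $\alpha,\beta\ge0$, call $Q$ \emph{$(\alpha,\beta)$-sparse} if, for all such choices,
\[
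\sum_i\big(\deg_A(B_i)-\alpha\big)^+\le\beta|A|.
\]

\begin{theorem}\label{thm:sparse}
Given an $(\alpha,\beta)$-sparse network and any $k$, one can compute in polynomial time a $\rho$-solution with $\rho=\max\{5,\,3\alpha+\beta-3\}$, consisting of a partition strategy and a hub strategy.
\end{theorem}
\pf
Let $\kappa=4\rho/5\ge4$.
For a decomposition at scale $s$, put
\[
v=\frac{3s}{8},\qquad d_h=\frac{3s}{4}+\frac{f(h)-3s}{\kappa},\qquad q_h=\frac{v}{d_h}.
\]

First, consider the defender.
Since $f(h)\ge3s$ and $\kappa\ge4$, we have $d_h\ge3s/4$ and $d_h\ge f(h)/\kappa$.
Hence $q_h\le1/2$ and $q_hf(h)\le\kappa v$.
If $\mu\le k$, Lemma~\ref{lem:hub} with $\gamma=\kappa/4$ shows that she guarantees $\rho s/e$.

Second, consider the attacker.
For $A\subseteq H$, summing over the pockets $B$ gives
\[
\sum_{h\in A}f(h)=\sum_B\la(B)\deg_A(B)\le\alpha\la(N(A))+\beta s|A|.
\]
Using $s|A|\le\la(N(A))/3$, we obtain
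\begin{align*}
\sum_{h\in A}(d_h+s)&\le\left(\frac74+\frac{\beta-3}{\kappa}\right)s|A|+\frac{\alpha}{\kappa}\la(N(A))\\
&\le\left(\frac{7}{12}+\frac{3\alpha+\beta-3}{3\kappa}\right)\la(N(A))\le\la(N(A)).
\end{align*}
Lemma~\ref{lem:assign} now gives disjoint connected sets of lengths at least $d_h$, all disjoint from the cells.
The set of hub $h$ contributes at least $1-q_h$ to the sum in \eqref{eq:test}, and each cell contributes at least $3/5$.
So if $\mu\ge k$, he guarantees $3s/8$.

Finally, start at scale $1$, where $\mu\le1$, and divide the scale by $1.01$ until reaching a scale $s$ with $\mu>k$.
The attacker uses this scale and guarantees $g=3s/8$.
The defender uses the preceding one and guarantees $1.01\rho s/e<\rho g$.
\epf

\begin{corollary}\label{cor:planar}
On every planar network and for every $k$, a $5$-solution can be computed in polynomial time, and $P_k\le V_k\le5P_k$.
The same holds on every network of maximum degree at most $8$.
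\end{corollary}
\pf
For each $B_i$ with $\deg_A(B_i)\ge3$, choose a tree $T_i$ whose leaves are the points of $A$ in the closure of $B_i$, and whose other points lie in $B_i$.
Replace each tree by a single vertex joined to its leaves.
If $Q$ is planar, this contraction yields a simple planar bipartite graph, which has at most twice as many edges as vertices.
Hence $Q$ is $(2,2)$-sparse.
If $Q$ has maximum degree at most $8$, each point of $A$ is in the closure of at most $8$ sets $B_i$, so $Q$ is $(0,8)$-sparse.
\epf

\subsection{Networks with an Excluded Subnetwork}

Planarity can be replaced by the absence of any fixed subnetwork.
The device of turning each small connected piece into a new edge is familiar from work on kernelization, such as \cite{Kim}.

\begin{corollary}\label{cor:minor}
Fix $p\ge3$.
On networks containing no subdivision of the complete graph on $p$ nodes, an $O(p^5)$-solution in which the attacker uses a partition strategy can be computed in polynomial time for every $k$.
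\end{corollary}
\pf
By \cite{BT}, there is an integer $c=O(p^2)$ such that a simple graph containing no such subdivision has at most $c$ times as many edges as vertices.
We show that $Q$ is $(p,2pc^2)$-sparse.

For each $B_i$ with $\deg_A(B_i)\ge p$, take the tree $T_i$ from the last proof and root it at a point of $B_i$.
Repeatedly choose a lowest node with at least $p$ remaining points of $A$ below it, and remove that node and everything below it.
Call the removed part a \emph{branch}.
Fewer than $p$ points of $A$ are left in $T_i$ at the end.
Suppose a branch contains $x$ points of $A$, and $y$ children of its top node lead to such points.
Then $x\le py$.
Call the branch \emph{large} if $y\ge2c$, and \emph{small} otherwise.

Form a simple graph whose vertices are $A$ and the top nodes of the large branches.
Join each such top node to $y$ points of $A$, one through each child.
Then, for each small branch in turn, join two of its points of $A$ that are not yet adjacent.
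At every stage $Q$ contains a subdivision of this graph.
The required pair therefore exists, since otherwise the graph would contain a complete graph on $p$ nodes.

Let $Y$ be the sum of $y$ over the large branches, and let $Z$ be the number of small branches.
There are at most $Y/(2c)$ large branches, so $Y+Z\le c|A|+Y/2$.
It follows that
\[
\sum_i\big(\deg_A(B_i)-p\big)^+\le pY+2pcZ\le2pc\,(Y/2+Z)\le2pc^2|A|.
\]
\epf

Every network is homeomorphic to a subnetwork of a complete graph.
So Corollary~\ref{cor:minor} gives a constant factor on every class of networks that is closed under homeomorphisms and taking connected subnetworks, other than the class of all networks.

\section{Booby Trap Game with an Exceptional Number of Traps}
\label{sec:exceptional}

We return to arbitrary networks and ask for guarantees that hold for every $k$.
The difficult case is that $k$ is slightly smaller than the number of hubs.
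Each trap that the defender puts in a pocket then leaves one more hub open, and the attacker can exploit this by using overlapping sets.

\subsection{Attacker's Sampling Strategy}

Consider a point $h$ and a family of disjoint connected subsets of $Q\setminus\{h\}$ that have $h$ in their closures.
To \emph{sample} the family from $h$ at rate $x\in\{1/2,1/4,\ldots\}$, the attacker takes $h$ and includes each member with probability $x$, these events being pairwise independent.
This needs only polynomially many outcomes in $1/x$ and the size of the family.
Indeed, he can label the members by distinct elements of a sufficiently large field of characteristic $2$, apply a random affine map, and keep those that land in a fixed subset of density $x$.
Guessing the rate among the powers of $2$, as we do below, is the idea behind the isolation method of \cite{VV}.

\begin{lemma}\label{lem:sample}
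Suppose that $h$ is not trapped, that at most $1/(2x)$ members of the family contain traps, and that the others have total length $y$.
Then sampling at rate $x$ earns at least $xy/2$.
\end{lemma}
\pf
Fix a member with no trap.
The probability that it is included while no trapped member is included is at least $x-x^2/(2x)=x/2$.
\epf

\begin{theorem}\label{thm:price}
For $k\ge2$, the supremum of $V_k/P_k$ over all networks is $\Theta(k/\log k)$.
\end{theorem}
\pf
First, we give an example.
Take $n$ hubs and $n^2$ stars, each star having length $1/n^2$ and one arm to every hub.
Let $k=n-\Delta$, where $1\le\Delta\le n/2$.
Suppose a family of disjoint connected sets has $t_1\le n$ members that contain a hub, and $t_2$ others.
Then $\sum_i1/a_i\ge t_1^2+t_2n^2$.
Since $(x-k)/x^2$ increases on $(0,2k]$, we have $t_1-k\le\Delta t_1^2/n^2$, and hence $P_k\le\Delta/n^2$.

Now let the attacker sample the stars from a uniformly random hub.
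He chooses the rate uniformly from the $M\le\log(n/\Delta)+2$ powers of $2$ in $(1/(4n),1/(2\Delta)]$.
If the defender leaves $a$ hubs open, then $a\ge\Delta$ and she has fewer than $a$ other traps.
At least half of the stars are intact, and one of the rates lies in $(1/(4a),1/(2a)]$.
Lemma~\ref{lem:sample} gives $V_k\ge1/(16nM)$, so
\begin{equation}\label{eq:example}
\frac{V_k}{P_k}\ge\frac{n/\Delta}{16(\log(n/\Delta)+2)}.
\end{equation}
Taking $\Delta=1$ proves the lower bound.

Second, we prove the upper bound.
Since $V_k\le77kP_k$, we may assume that $k$ is large.
Write $V=V_k$ and $P=P_k$, and suppose for a contradiction that $V>1024Pk/\log k$.
By \eqref{eq:partition}, $0<P\le1/(4k)$.
Take a decomposition at a scale $s\in[9P,10P]$, so that $V>12s\log k$.
Order its pieces so that $L_1\le\cdots\le L_t$, and let $\Delta=t-k$.
We have $\Delta\ge1$, since otherwise the threshold $3s$ would guarantee $3s$.

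By \eqref{eq:pieces}, $a_i\ge\max\{8P,L_i/4\}$.
The definition of $P$ gives $\Delta\le\sum_iP/a_i\le t/8$, so $t<2k$ and
\begin{equation}\label{eq:deficit}
\frac{3\Delta}{4}\le\sum_{i>2\Delta}\frac{4P}{L_i}.
\end{equation}
With the threshold $z=L_{2\Delta}$, some number $i\ge2\Delta$ of pieces have load at most $z$, and $i-\Delta\ge i/2$ traps are scattered.
Lemma~\ref{lem:threshold} gives $L_{2\Delta}\ge V/2>3s$, so $r<2\Delta$.
Now \eqref{eq:deficit} gives $3\Delta/4\le16Pk/V$, so $\Delta\le\log k$ and $\la(C)\le6s\log k$.

Next let $z=L_{\lceil\sqrt k\rceil}$ and $A=\{h:L_h\le z\}$.
Then $|A|\ge\sqrt k-2\log k$ and $\la(N(A))\le|A|z$.
The defender chooses $u$ uniformly from the powers of $2$ in $[2\Delta,|A|]$, of which there are at least $(\log k)/4$.
She traps all hubs except a uniformly random set of $u$ hubs in $A$, and scatters $u/2$ traps independently and uniformly over $N(A)$.
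This uses at most $t-u/2\le k$ traps.

A set with no hub earns at most $6s\log k$, and a set with a hub outside $A$ earns nothing.
For any other connected set $S$, write $\la(S\cap N(A))=|A|zy$.
Given $u$, it avoids the traps with probability at most $(u/|A|)e^{-uy/2}$.
It therefore earns at most
\[
\la(C)+\frac{4z}{\log k}\sum_u uy\,e^{-uy/2}\le6s\log k+\frac{16z}{\log k},
\]
where we used $uy\,e^{-uy/2}\le2\int_{uy/2}^{uy}e^{-x/2}\,dx$.
Hence $z\ge V(\log k)/32$.
Splitting the sum in \eqref{eq:deficit} at $i=\lceil\sqrt k\rceil$ gives
\[
\frac34\le\frac{8P\sqrt k}{V}+\frac{256Pk}{V\log k}<\frac{\log k}{128\sqrt k}+\frac14,
\]
which is a contradiction.
\epf

Letting $\Delta$ range up to $\varepsilon n$ in \eqref{eq:example} also shows that, for partition strategies, the dependence on $\varepsilon$ in Theorem~\ref{thm:most} is optimal up to a factor $O(\log(2/\varepsilon))$.

\subsection{Bounds for Every Network}

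By combining sampling with partitions, the attacker can do much better than Theorem~\ref{thm:price} allows.

\begin{theorem}\label{thm:sqrt}
For every network and every $k\ge2$, an $O(\sqrt{k\log k})$-solution can be computed in polynomial time.
\end{theorem}
\pf
Let $M=\lceil\log k\rceil+2$ and $\sigma=\lceil\sqrt{kM}\rceil$.
At each scale take $q_h=3s/(2f(h))\le1/2$.
Halve the scale, starting from $1$, until reaching a scale $s$ with $\mu>k$.
By Lemma~\ref{lem:hub}, the defender guarantees $10s/e$ at the preceding scale.
It suffices to show that the attacker guarantees $s/(128\sigma)$.

If $t\ge k(1+1/\sigma)$, a uniformly random piece is intact with probability at least $1/(\sigma+1)$, which is enough.
So assume $t<k(1+1/\sigma)\le2k$, and let $\Phi=\sum_h1/f(h)$.
The inequality $\mu>k$ implies
\begin{equation}\label{eq:phi}
n+\frac{3r}{5}>k\qquad\text{and}\qquad\frac{3s}{2}\Phi<\frac{k}{\sigma}.
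\end{equation}
The piece of each hub contains pockets of total length at least $2s$.
Split them into two \emph{groups}, each of length at least $s/2$.

The attacker uses each of the following three attacks with probability $1/3$, and plays arbitrarily if the attack is unavailable.
In the last two, the hub $h$ is chosen with probability $1/(\Phi f(h))$.
\begin{enumerate}
\item Take a uniformly random cell.
\item Sample all pockets adjacent to $h$, at a rate uniform on $\{2^{-1},\ldots,2^{-M}\}$.
\item Take $h$ and one of its two groups, each with probability $1/2$.
\end{enumerate}

Fix the traps.
If fewer than $3r/5$ of them are in the core, the first attack earns at least $3s/8$.
Otherwise, by \eqref{eq:phi}, fewer than $n$ traps are outside the core.
So if $a$ hubs are open, then $1\le a<2k$ and fewer than $a$ traps are in pockets.
Call an open hub \emph{rich} if its intact adjacent pockets have total length at least $f(h)/2$.

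Suppose at least $a/4$ hubs are rich.
One of the rates lies in $(1/(4a),1/(2a)]$, and at this rate a rich hub earns at least $f(h)/(16a)$ by Lemma~\ref{lem:sample}.
So the second attack earns at least $1/(64M\Phi)$.

Suppose instead that more than $3a/4$ open hubs are not rich.
Each of them has $f(h)<2as$, since the trapped pockets have total length less than $as$.
These hubs have more than $3a/2$ groups, of which more than $a/2$ are intact.
Each such group is chosen with probability at least $1/(4as\Phi)$, so the third attack earns at least $1/(16\Phi)$.

In every case, by \eqref{eq:phi}, the mixture earns at least
\[
\min\left\{\frac s8,\ \frac{\sigma s}{128kM}\right\}\ge\frac{s}{128\sigma}.
\]
\epf

\subsection{Hardness of Approximation}
\label{sec:hard}

We now show that an attacker who plays well must, in effect, locate dense subgraphs.
In this subsection $n$ denotes the number of vertices of a simple graph, and $\rho(k)$ is a nondecreasing integer-valued function computable in polynomial time.

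\begin{theorem}\label{thm:hard}
Suppose a polynomial-time algorithm computes a $\rho(k)$-solution for every network and every $k$.
Then, given a graph on $n$ vertices and integers $2\le j\le n$ and $b\ge1$, one can distinguish in polynomial time between the following cases, where $M=\lceil2\log n\rceil$ and $\delta=10^{-7}/(\rho(n^2)^2M^3)$:
\begin{itemize}
\item[(i)] some $j$ vertices span at least $b$ edges;
\item[(ii)] every $j$ vertices span at most $\delta b$ edges.
\end{itemize}
\end{theorem}
\pf
We may assume that the graph has at least $b$ edges, or else (i) fails.
Then some $j$ vertices span at least $\min\{b,\lfloor j/2\rfloor\}$ edges.
So we may also assume that $\delta b\ge\lfloor j/2\rfloor\ge j/3$, or else (ii) fails.
Put
\[
\rho=\rho(n^2),\qquad J=320\rho Mj,\qquad\Delta=\left\lfloor\frac{b}{2M+2}\right\rfloor.
\]
Then $\Delta\ge b/(8M)\ge J$.
In case (ii), averaging over subsets of size $j$ shows that any set of at most $J$ vertices spans at most $2\delta b(J/j)^2\le\Delta/2$ edges.

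Given a set $E$ of $m\ge2\Delta$ edges of the graph, build a network with one hub for each edge in $E$.
For each vertex $u$ incident with $E$, add a \emph{bundle} of $2m$ stars.
Each star has length $1/(2m)$ and has one arm to every hub whose edge contains $u$.
Join the hubs by a path of total length $1/(2m)$.
We do not normalize this network, as rescaling multiplies all payoffs by the same factor.

Run the algorithm with $k=m-\Delta$.
It returns a number $g$ and an attacker's strategy that guarantees $g$.
Fix an ordering of the hubs, and let $\pi(h)$ be the probability that $h$ is the first hub in the attacker's set.
We establish two facts.

First, \emph{in case (ii) we have $g\ge5j/m$}.
Let the attacker choose uniformly a hub, an end $u$ of its edge, and a rate in $\{2^{-1},\ldots,2^{-M}\}$, and sample the bundle of $u$ from that hub.
If the defender leaves $a$ hubs open, then $a\ge\Delta$ and she has fewer than $a$ other traps.
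So fewer than $J$ bundles contain more than $a/J$ traps.
Their vertices span at most $\Delta/2$ edges, and hence at least $a/2$ open hubs have an end whose bundle contains at most $a/J$ traps.
At least half of every bundle is intact.
Since $J\le a\le m\le2^{M-1}$, one of the rates lies in $(J/(4a),J/(2a)]$.
By Lemma~\ref{lem:sample}, the expected payoff is at least
\[
\frac a2\cdot\frac{1}{2mM}\cdot\frac{J}{16a}=\frac{5\rho j}{m}.
\]
The fact follows because $V_k\le\rho g$.

Second, \emph{if $g\ge5j/m$, then any $j$ vertices span fewer than $2\Delta$ edges $h\in E$ with $\pi(h)<2/m$}.
Suppose they span a set $A$ of $2\Delta$ such edges.
Let the defender trap the $m-2\Delta$ hubs outside $A$, and scatter $\Delta$ traps independently and uniformly over the bundles at the ends of the edges in $A$.
These bundles have total length at most $j$.
A set with no hub earns at most $1/(2m)$, and a set with a hub outside $A$ earns nothing.
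Any other set earns at most $j/\Delta+1/(2m)$, as in Lemma~\ref{lem:threshold}.
Hence
\[
g\le\frac{j}{\Delta}\sum_{h\in A}\pi(h)+\frac{1}{2m}<\frac{5j}{m},
\]
a contradiction.

Now start with $E$ equal to the whole edge set, and repeat the following while $|E|\ge2\Delta$.
Run the algorithm on the network built from $E$.
If $g<5j/m$, report case (i) and stop.
Otherwise delete from $E$ all edges with $\pi(h)<2/m$.
If the loop ends without a report, report case (ii).

Each round deletes at least half of $E$, so there are at most $M$ rounds.
In case (ii) the report is correct, by the first fact.
Suppose that in case (i) the loop ends without a report.
By the second fact, each round deleted fewer than $2\Delta$ edges of the dense subgraph.
So at least $b-2\Delta M\ge2\Delta$ edges remain, and the loop cannot have ended.
\epf

The \emph{Almost-Exponential Time Hypothesis} states that, for every $\gamma>0$, 3SAT on $N$ variables cannot be solved in time $O(2^{N^{1-\gamma}})$.
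\citet[Theorem 1]{Manurangsi} proved the following under this hypothesis.
For every $\varepsilon\in(0,1)$, no polynomial-time algorithm, given an $n$-vertex graph and $j$, distinguishes the case that it has a $j$-clique from the case that every $j$ vertices span at most $2^{-(\log n)^{1-\varepsilon}}\binom j2$ edges.
Applying this with $\varepsilon/2$, and Theorem~\ref{thm:hard} with $b=\binom j2$, gives our last result.

\begin{corollary}
Assume the Almost-Exponential Time Hypothesis, and let $\varepsilon\in(0,1)$.
No polynomial-time algorithm computes an $O(2^{(\log k)^{1-\varepsilon}})$-solution for every network and every $k$.
In particular, none achieves a constant or polylogarithmic factor.
\end{corollary}

\section{Conclusions}
\label{sec:conclusions}

We have approximated the booby trap game with any number of traps to within a factor of $5$ on planar networks, and to within a constant on networks that exclude a fixed subdivision.
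On an arbitrary network we obtained the factor $77/\varepsilon$ for all but an $\varepsilon$ fraction of the numbers of traps.
In all these cases the attacker needs only a partition strategy.
For the exceptional numbers of traps, partitions can lose a factor of order $k/\log k$, and under the Almost-Exponential Time Hypothesis no efficient algorithm certifies a constant factor.

Several questions remain.
We have not tried to optimize the constants $5$ and $77$, and we do not know the largest value of $V_k/P_k$ on planar networks.
For general networks there is a wide gap between the factor $O(\sqrt{k\log k})$ and the hardness bound.
Finally, Theorem~\ref{thm:hard} uses the attacker's strategy as well as the number $g$, so it leaves open how well the value alone can be estimated.

\begin{thebibliography}{99}

\bibitem[Akrida et~al.(2021)]{Akrida}
Akrida, E.~C., Deligkas, A., Melissourgos, T., and Spirakis, P.~G. (2021).
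Connected subgraph defense games.
\emph{Algorithmica}, 83:3403--3431.

\bibitem[Alpern and Gal(2003)]{AlpernGal}
Alpern, S. and Gal, S. (2003).
\emph{The Theory of Search Games and Rendezvous}. Kluwer.

\bibitem[Bollob\'as and Thomason(1998)]{BT}
Bollob\'as, B. and Thomason, A. (1998).
Proof of a conjecture of Mader, Erd\H{o}s and Hajnal on topological complete subgraphs.
\emph{European Journal of Combinatorics}, 19:883--887.

\bibitem[Casel et~al.(2021)]{Casel}
Casel, K., Friedrich, T., Issac, D., Niklanovits, A., and Zeif, Z. (2021).
Balanced crown decomposition for connectivity constraints.
In \emph{29th European Symposium on Algorithms}. arXiv:2011.04528.

\bibitem[Kim et~al.(2016)]{Kim}
Kim, E.~J., Langer, A., Paul, C., Reidl, F., Rossmanith, P., Sau, I., and Sikdar, S. (2016).
Linear kernels and single-exponential algorithms via protrusion decompositions.
\emph{ACM Transactions on Algorithms}, 12(2):21.

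\bibitem[Lenstra et~al.(1990)]{LST}
Lenstra, J.~K., Shmoys, D.~B., and Tardos, \'E. (1990).
Approximation algorithms for scheduling unrelated parallel machines.
\emph{Mathematical Programming}, 46:259--271.

\bibitem[Lidbetter and Lin(2020)]{LL20}
Lidbetter, T. and Lin, K.~Y. (2020).
A search game on a hypergraph with booby traps.
\emph{Theoretical Computer Science}, 821:57--70. arXiv:1903.12231.

\bibitem[Lidbetter and Lin(2024)]{LL24}
Lidbetter, T. and Lin, K.~Y. (2024).
A booby trap game. arXiv:2412.01688.
Journal version in \emph{Operations Research}, doi:10.1287/opre.2024.1518.

\bibitem[Manurangsi(2026)]{Manurangsi}
Manurangsi, P. (2026).
Almost-polynomial ratio Almost-ETH-hardness of approximating densest $k$-subgraph.
arXiv:1611.05991, version of October 2026.

\bibitem[Megiddo(1974)]{Megiddo}
Megiddo, N. (1974).
Optimal flows in networks with multiple sources and sinks.
\emph{Mathematical Programming}, 7:97--107.

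\bibitem[Rostami(2026)]{Rostami}
Rostami, S. (2026).
The booby trap game on trees and beyond. arXiv:2612.38048.

\bibitem[Srinivasan(2001)]{Srinivasan}
Srinivasan, A. (2001).
Distributions on level-sets with applications to approximation algorithms.
In \emph{42nd IEEE Symposium on Foundations of Computer Science}, pages 588--597.

\bibitem[Valiant and Vazirani(1986)]{VV}
Valiant, L.~G. and Vazirani, V.~V. (1986).
NP is as easy as detecting unique solutions.
\emph{Theoretical Computer Science}, 47:85--93.

\end{thebibliography}

\end{document}
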